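# Pan-private Algorithms Are Statistics on Noisy Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm is *pan-private* if it remains differentially private when an intruder reads its memory once. For data that is both inserted and deleted, Mir, Muthukrishnan, Nikolov and Wright (PODS 2011) built such algorithms from one outline: start a linear sketch at a noise vector, update it linearly, and decode.

We prove that this outline is universal. Consider any problem, and any $\varepsilon$-pan-private algorithm for it that uses $S$ bits and tolerates polynomially large intermediate counts. The algorithm can be replaced by a noisy linear sketch with $O(S)$ counters of logarithmic size. Up to arbitrarily small slack, the sketch has the same accuracy and at most twice the privacy parameter. When memory is unrestricted, pan-privacy is equivalent to one-way two-party differential privacy with the same parameter.

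We also obtain general relations between privacy and memory. For every problem, user-level pan-privacy multiplies the one-way communication lower bound on space by $\Omega(1/\varepsilon^2)$, and this factor is tight. Even for $\varepsilon=1$, it can raise the space from logarithmic to linear. Conversely, a symmetric low-sensitivity statistic with sufficiently accurate pan-private algorithms always has a small-space streaming algorithm.

**Keywords:** Differential Privacy, Pan-Privacy, Linear Sketches, Space Lower Bounds

## 1. INTRODUCTION

Suppose a lending service records how many items each member has on loan. The counts rise and fall, and at some point the service wants a statistic, such as the number of members who hold anything at all. The answer should be differentially private. The server might also be seized without warning, so its memory should be private too. This is the *pan-privacy* requirement of Dwork et al. [11].

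Mir et al. [21] proposed a design for such *fully dynamic* data. The server keeps a few linear combinations of the counts, possibly modulo some number, and starts them at random values instead of zero. Deletions cancel insertions exactly, and the initial noise hides each member whenever the intrusion comes.

The definition permits much more. An algorithm could refresh its noise, forget old data, or change what it measures in response to what it has seen. It could also use unlimited memory. Mir et al. remarked that the small space of their algorithms might be an artifact of their methods, and asked for pan-privately solvable problems that need large space. They also proposed one-way two-party protocols as a source of lower bounds. Behind both remarks is one question: can general pan-private algorithms do anything that noisy sketches cannot?

Without privacy, algorithms for dynamic streams can be replaced by linear sketches [19, 2, 14, 15]. These theorems do not answer the question. They produce noiseless sketches, and adding noise afterwards need not preserve accuracy. The right noise has to be extracted from the given algorithm.

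### 1.1 Our Contributions

There are $m$ users, and their final counts are at most $Z$. Our general theorems apply to algorithms that remain correct and private when intermediate counts reach $\mathrm{poly}(m,Z)$. The proofs use only streams of polynomial length with nonnegative counts.

1. *Noisy sketches are universal* (Theorem 1). Every $\varepsilon$-pan-private algorithm with $S$ bits of memory yields a noisy linear sketch for the same problem with $O(S)$ counters, each of $O(\log(mZ))$ bits. Up to arbitrarily small slack, the sketch is $\varepsilon$-pan-private at the event level, or $2\varepsilon$-pan-private at the user level. The problem can be any estimation, search or promise problem.

2. *One-way protocols are complete* (Theorem 2). Every private one-way protocol for a problem on $x+y$ yields a pan-private algorithm with essentially the same accuracy and privacy. So when space is unrestricted, the lower bound method proposed in [21] loses nothing.

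3. *Small error implies small space* (Theorem 3, Corollary 1). Every user-level pan-private algorithm yields a quantum algorithm that makes $O(\varepsilon^2m)$ queries to the counts. This has a classical consequence. Let $D$ be the number of nonzero counts. Suppose a symmetric statistic of sensitivity 1 can be estimated pan-privately within $\alpha D+E/\varepsilon^2$ for every $\varepsilon$. Then it can be estimated within $O(\alpha)D$ in space $\mathrm{poly}(E/\alpha,\log(mZ))$.

4. *Privacy multiplies memory* (Theorems 4 and 5). Every problem whose one-way communication complexity $R$ exceeds an absolute constant needs $\Omega(R/\varepsilon^2)$ bits under user-level pan-privacy. We also give an explicit statistic that, at $\varepsilon=1$, takes $O(\log m)$ bits under ordinary differential privacy and $\tilde\Theta(m)$ bits under pan-privacy.

The main idea is to use the intruder's uncertainty as the noise. Feed the algorithm a random vector and publish its memory. Privacy says that the posterior distribution of the vector is smooth. Correctness says that this posterior can be subtracted from any input without losing the answer. To compress, we feed further random vectors and publish the memory after each one. These later memories reveal nothing more about the first vector, so protection against one intrusion suffices. They do reveal the few linear forms that a small memory can keep tracking.

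Two ingredients come from earlier work. Making a procedure translation invariant by means of a nearly flat prior is classical in statistics. Bhaskara et al. [4] used this idea to make the noise of mechanisms for linear queries independent of the data. Conditioning on a sequence of memories and applying Chang's lemma [7] is the method of Hosseini, Lovett and Yaroslavtsev [14] for modular updates. Jiang, Liu and Yu [15] gave a Fourier-analytic reduction for integer streams of polynomial length. We claim no novelty for the non-private content of Lemma 1(a), but we prove it in the form that privacy requires.

To our knowledge, no normal form was known for pan-privacy with one intrusion. With an intrusion at every step, the model is equivalent to sequentially interactive local privacy [3]. The lower bounds of [21, 3, 8] concern error or sample size for particular families of problems. McGregor et al. [20] bound the information cost of a private protocol in terms of the number of users. Theorem 4 replaces that number by the number of memory bits. The space separations of [9, 12] compare private with non-private algorithms, whereas Theorem 5 isolates the cost of protecting the memory.

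Section 2 fixes the model. Section 3 constructs the sketches, and Section 4 proves the lower bounds. Section 5 discusses limitations.

## 2. BACKGROUND

### 2.1 Model and Notation

User IDs form the set $[m]$. Ranges of states, such as $[0,Z]$, contain only integers. An *update* $(i,d)\in[m]\times\mathbb Z$ adds $d$ to the *state* $a_i$ of ID $i$, which starts at zero. We allow $d=0$. A stream is *$B$-bounded* if its state vector stays in $[0,B]^m$. The *round* $x\in\mathbb Z^m$ is the sequence of updates $(1,x_1),\dots,(m,x_m)$.

A *problem* specifies a set of correct outputs for each $a\in[0,Z]^m$. An algorithm solves it with *failure probability* $\delta$ on a class of streams if, for every stream in the class that ends in $[0,Z]^m$, its output is correct with probability at least $1-\delta$.

An algorithm first draws a public *seed* and an initial *memory*. After each update, the new memory is a randomized function of the seed, the time, the old memory and the update. The output is a randomized function of the seed, the time and the final memory. These functions use fresh coins and are defined for all arguments. Seeds and memories range over countable sets. The algorithm has *space* $S\in\{1,2,\dots,\infty\}$ if there are at most $2^S$ possible memories at each time. The seed, the clock and computation are free.

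We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy in nats. If $X$ has law $F$, then $F+v$ is the law of $X+v$. For $t\in\mathbb R/\mathbb Z$, let $\mathrm e(t)=\exp(2\pi \mathrm i t)$, and let $\|t\|$ be the distance to the nearest integer. For $\gamma\in(\mathbb R/\mathbb Z)^m$, let $\|\gamma\|=\max_i\|\gamma_i\|$ and $\hat F(\gamma)=\sum_xF(x)\mathrm e(\gamma\cdot x)$.

Throughout, $0<\eta\le1/5$ is a slack parameter. An unqualified "poly" is a universal polynomial in $m$, $Z$ and $1/\eta$. It does not depend on the problem, the algorithm, $\varepsilon$ or $S$.

### 2.2 Pan-privacy

Consider two streams with the same sequence of IDs. They are *user-level neighbors* if their increments differ only for one ID. They are *event-level neighbors* if they differ in only one increment, and by 1.

**Definition 1** ([11], see also [3]). An algorithm is *$\varepsilon$-pan-private* on a class of streams if the following holds for all neighbors in the class and every time $t$. The probability of any event determined by the seed, the memory at time $t$ and the final output differs between the two streams by a factor of at most $e^\varepsilon$.

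The seed is independent of the data, so the guarantee holds for each fixed seed. We follow [11] in letting one user's data change freely. The variant in [21] that makes the total weight public is not treated here.

### 2.3 Sketches and Protocols

**Definition 2.** In a *noisy linear sketch* with $k$ counters modulo $Q$, the seed determines a linear map $L:\mathbb Z^m\to\mathbb Z_Q^k$, a noise distribution on $\mathbb Z_Q^k$ and a randomized decoder. The memory starts at a sample of the noise. An update $(i,d)$ adds $dLe_i$. The output is the decoder applied to the final memory.

A *one-way $\varepsilon$-private protocol with bound $B$* is an algorithm that need only be correct and private on $B$-bounded streams of two rounds, with the intrusion between the rounds. Alice holds the first round, Bob holds the second, and the memory is her message.

We also use ordinary communication complexity. Alice holds $y\in[-Z,Z]^m$ and Bob holds $y'$, with $y+y'\in[0,Z]^m$. They share public coins. Let $R_\delta$ be the least number of bits Alice must send for Bob to solve the problem on $y+y'$ with failure probability $\delta$.

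We need two published results.

**Fact 1** ([13]). *Suppose Alice and Bob share independent samples from a distribution $\nu$ on a finite set, and Alice knows a distribution $\mu$. She can identify one of the samples, with law exactly $\mu$, by a prefix-free message of expected length $O(\mathrm{KL}(\mu\|\nu)+1)$.*

**Fact 2** ([5]). *Consider a partial Boolean function on $[1,Z]^n$ that is invariant under permutations of its $n$ arguments. If its bounded-error quantum query complexity is $q$, its bounded-error randomized query complexity is $O(q^3)$, with an absolute constant.*

## 3. NOISY SKETCHES FOR FULLY DYNAMIC DATA

Our main result is the following.

**Theorem 1.** *There is $B\le\mathrm{poly}$ with the following property. Suppose that on $B$-bounded streams, an algorithm $\mathcal A$ with space $S$ is $\varepsilon$-pan-private and solves a problem with failure probability $\delta$. Then a noisy linear sketch with at most $\min\{m,6S+12\}$ counters modulo $Q\le\mathrm{poly}$ solves the problem with failure probability $\delta+\eta$. On $Z$-bounded streams of any length, the sketch is*

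- *$(2\varepsilon+\eta)$-pan-private at the user level, if $\mathcal A$ is private at the user level;*
- *$(\varepsilon+\eta)$-pan-private at the event level, if $\mathcal A$ is private at the event level.*

We first find the noise, then the linear map, and then combine them. The proofs give $O(\eta)$ in place of $\eta$, which suffices after rescaling.

### 3.1 Extracting the Noise

Let $\lambda=\eta/Z$, and let $\pi(u)\propto\exp(-\lambda\|u\|_1)$ be a distribution on $\mathbb Z^m$. For integers $t\ge 0$ and vectors $b$,
$$\pi(\|u\|_\infty>t)\le me^{-\lambda t},\qquad \pi(b)\ge\big(\tanh(\lambda/2)\,e^{-\lambda\|b\|_\infty}\big)^m .$$
We can therefore choose integers $Z<W_0\le W\le\mathrm{poly}$ such that
$$\pi(\|u\|_\infty>W_0-Z)\le\eta,\qquad \pi(\|u\|_\infty>W)\le\eta\,\pi(b)\ \text{ whenever }\|b\|_\infty\le W_0. \tag{1}$$
Let $\mathrm{clip}$ truncate each coordinate to $[-W,W]$, and let $\mathbf W=(W,\dots,W)$.

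Call $v=de_i$ *protected* if $|d|\le2Z$ at the user level, or if $|d|\le1$ at the event level. For protected $v$, we have $\pi(u+v)\le e^{2\eta}\pi(u)$, and $\mathrm{clip}(u+v)-\mathrm{clip}(u)$ is protected.

Take neighboring $Z$-bounded streams and an intrusion time. Their state vectors at that time differ by a protected vector $v_1$. The sums of their later updates differ by a protected vector $v_2$ on the same ID. At the event level, one of $v_1,v_2$ is zero.

Every pan-private algorithm is in particular a one-way private protocol. The converse also holds.

**Theorem 2.** *For some $B\le\mathrm{poly}$, suppose a problem has a one-way $\varepsilon$-private protocol with bound $B$ and failure probability $\delta$. Then it has an algorithm that is $(\varepsilon+\eta)$-pan-private, at the same level, on $Z$-bounded streams, with failure probability $\delta+\eta$.*

*Proof.* Let $B=2W$. Draw $u\sim\pi$, give Alice $x=\mathbf W+\mathrm{clip}(u)$, and let $s$ consist of her message and the protocol's seed. The new algorithm has seed $s$. Its initial memory is $-u$, with $u$ drawn from its conditional law given $s$. It adds the updates to this vector, so its memory is always the current state vector minus $u$. With final memory $c$, it runs Bob on $s$ and $y=\mathrm{clip}(c)-\mathbf W$.

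Let $a$ be the final state vector. Since $\mathrm{clip}$ is odd, monotone and 1-Lipschitz,
$$x+y=\mathrm{clip}(u)+\mathrm{clip}(a-u)\in[0,Z]^m .$$
Thus the two rounds are always $B$-bounded. By (1), with probability at least $1-\eta$ nothing is clipped and $x+y=a$. This gives the failure probability.

Now suppose the intruder sees memory $c_t$ when the state vector is $a^{(t)}$, and the later updates sum to $\Delta$. The probability of seed $s$, memory $c_t$ and an output in a set $O$ is
$$\pi(u)\cdot\Pr\big[s,\ \text{output}\in O\ \big|\ x=\mathbf W+\mathrm{clip}(u),\ y=\mathrm{clip}(c_t+\Delta)-\mathbf W\big],$$
where $u=a^{(t)}-c_t$. Passing to a neighboring stream replaces $u$ by $u+v_1$ and $\Delta$ by $\Delta+v_2$. The first factor changes by at most $e^{2\eta}$. The two inputs of the protocol are equal or neighboring, so the second factor changes by at most $e^\varepsilon$. □

### 3.2 Extracting the Linear Map

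Fix the seed of an algorithm with space $S$, and its memory $s_0$ at some time. Feed it $N$ *mixing rounds* $x_1,\dots,x_N$, drawn independently from $U=\mathrm{Bin}(M,1/2)^{\otimes m}$. Let $s_j$ be the memory after round $j$, and let $\tau=(s_0,\dots,s_N)$. Given $\tau$, the rounds remain independent, with laws
$$f_j(x)=U(x)\,\frac{\Pr[s_j\mid s_{j-1},x]}{\Pr[s_j\mid s_{j-1}]}. \tag{2}$$
Their sum has conditional law $F=f_1*\dots*f_N$. For $J\subseteq[m]$, the subscript $-J$ denotes the restriction of a vector, or the marginal of a distribution, to the coordinates outside $J$.

**Lemma 1.** *For every integer $r\ge1$ there are $M,N,Q\le\mathrm{poly}(m,r,1/\eta)$ such that, with probability at least $1-\eta$ over $\tau$, both of the following hold.*

*(a) There is a linear map $L:\mathbb Z^m\to\mathbb Z_Q^k$, with $k\le\min\{m,6S+12\}$, such that $\mathrm{TV}(F,F+v)\le4\eta$ for all $v\in[-r,r]^m$ with $Lv=0$.*

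*(b) There is a set $J$ of at most $6S+12$ IDs such that $\mathrm{TV}(F_{-J},F_{-J}+v_{-J})\le4\eta$ for all $v\in[-r,r]^m$.*

Part (b) says that the mixing rounds can absorb any bounded input outside a set of $O(S)$ users. We use it in Section 4. Both parts rest on the following claim, proved in the Appendix.

**Claim 1.** *Let $H$ be a distribution on $\mathbb Z_Q^n$, let $v\in\mathbb Z^n$, and let $0<\beta\le1/20$. Suppose $|\hat H(\gamma)|\le\zeta$ for every $\gamma\in(Q^{-1}\mathbb Z/\mathbb Z)^n$ with $\|\gamma\cdot v\|>\beta$. Then $\mathrm{TV}(H,H+v)\le2\sqrt\beta+2Q^{n/2}\zeta$.*

*Proof of Lemma 1.* Set
$$\rho=\frac{\eta^2}{mr},\qquad M=\lceil m/\rho^2\rceil,\qquad Q=NM+2r+1,$$
with $N=O(m\log(mr/\eta))$ large enough that $Q^{m/2}2^{-N}\le\eta$. The distribution $F$ and all the shifts in the lemma are supported on $[-r,NM+r]^m$. Reduction modulo $Q$ therefore preserves their distances.

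Let $K=6S+12$. If $K\ge m$, take $L$ to be reduction modulo $Q$ and $J=[m]$. From now on assume $K<m$.

*The rounds have low relative entropy.* There are at most $2^{NS}$ values of $\tau$. So with probability at least $1-2^{-N}\ge1-\eta$, the observed value has probability at least $2^{-N(S+1)}$. Fix such a $\tau$. By (2),
$$\frac1N\sum_j\mathrm{KL}(f_j\|U)\le\frac1N\sum_j\ln\frac1{\Pr[s_j\mid s_{j-1}]}\le(S+1)\ln2. \tag{3}$$

*There are few independent large frequencies.* Let
$$\Gamma=\{\gamma\in(Q^{-1}\mathbb Z/\mathbb Z)^m:|\hat F(\gamma)|>2^{-N}\}.$$
Call $\theta_1,\dots,\theta_k$ *dissociated* if $\|\sum_t\sigma_t\theta_t\|>\rho$ for every nonzero $\sigma\in\{-1,0,1\}^k$. We show, by the Riesz product argument behind Chang's lemma, that $\Gamma$ contains no dissociated sequence of length $K$.

Suppose $\theta_1,\dots,\theta_K$ is one, and fix $j$. Choose phases $\omega_t$ so that $h_t(x)=\mathrm{Re}\,\mathrm e(\theta_t\cdot x+\omega_t)$ has mean $|\hat f_j(\theta_t)|$ under $f_j$. By convexity,
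$$\exp\Big(\frac12\sum_th_t\Big)\le\cosh(1/2)^K\prod_t\big(1+\tanh(1/2)\,h_t\big).$$
The product expands as 1 plus characters at the frequencies $\sum_t\sigma_t\theta_t$ with $\sigma\ne0$. Their coefficients have total modulus at most $2^K$. At each such frequency $\gamma$,
$$|\hat U(\gamma)|=\prod_i|\cos(\pi\gamma_i)|^M\le e^{-4M\rho^2}\le e^{-4K}.$$
Since $\cosh(1/2)\le e^{1/8}$, we get $\mathbb E_U\exp(\frac12\sum_th_t)\le2e^{K/8}$. The inequality $\mathbb E_f\phi\le\mathrm{KL}(f\|U)+\ln\mathbb E_Ue^\phi$ now gives
$$\frac12\sum_t|\hat f_j(\theta_t)|\le\mathrm{KL}(f_j\|U)+\frac K8+\ln2 .$$
Average this over $j$. As $\theta_t\in\Gamma$, the geometric mean of $|\hat f_j(\theta_t)|$ over $j$ exceeds $1/2$, and so does the arithmetic mean. With (3) we obtain $K/4<K/8+(S+2)\ln2$. This contradicts $K=6(S+2)$.

*Part (a).* Take a maximal dissociated sequence $\theta_1,\dots,\theta_k$ in $\Gamma$, so $k<K$. Define $Lv=(Q\theta_t\cdot v\bmod Q)_{t\le k}$. By maximality, every $\gamma\in\Gamma$ is within $\rho$ of some $\sum_t\sigma_t\theta_t$ with $\sigma\in\{-1,0,1\}^k$. If $Lv=0$ and $v\in[-r,r]^m$, it follows that $\|\gamma\cdot v\|\le mr\rho=\eta^2$ for all $\gamma\in\Gamma$. Apply Claim 1 with $\beta=\eta^2$ and $\zeta=2^{-N}$.

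*Part (b).* Start with $J=\emptyset$. While some $\gamma\in\Gamma$ vanishes on $J$ and has a coordinate $i$ with $\|\gamma_i\|>\rho$, record $\gamma$ and add $i$ to $J$.

The recorded sequence is dissociated. Indeed, in a nonzero signed sum, consider the coordinate added with the earliest term. All later terms vanish there. So the process stops with $|J|<K$.

The Fourier coefficients of $F_{-J}$ are those of $F$ at frequencies that vanish on $J$. When the process stops, every such frequency in $\Gamma$ has $\|\gamma\|\le\rho$, and hence $\|\gamma\cdot v\|\le\eta^2$. Apply Claim 1 to $F_{-J}$. □

### 3.3 The Sketch

Apply Lemma 1 with $r=2W$, and set $B=2W+NM$. The sketch is shown as Algorithm 1.

---

**Algorithm 1** Noisy linear sketch obtained from $\mathcal A$

**SEED:** Run $\mathcal A$ on the round $x_0=\mathbf W+\mathrm{clip}(u)$ with $u\sim\pi$, followed by $N$ mixing rounds. Publish the seed of $\mathcal A$ and the memories $\tau=(s_0,\dots,s_N)$ after these rounds. They determine $F$, the posterior law $p$ of $u$, and the map $L$ of Lemma 1(a). If the lemma fails for $\tau$, set $L=0$.

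**INITIALIZE:** Draw $u\sim p$, set $c\leftarrow-Lu$, and discard $u$.

**for all** updates $(i,d)$ **do** $c\leftarrow c+dLe_i$

**OUTPUT:** Draw $b\sim\pi$ conditioned on $Lb=c$, and independently $X\sim F$. Resume $\mathcal A$ from $s_N$ on the round $\mathrm{clip}(b)-\mathbf W-X$, and return its output.

---

*Proof of Theorem 1.* The mixing rounds are independent of $u$, so $s_1,\dots,s_N$ depend on $u$ only through $s_0$. Consequently, given the seed of the sketch, $u$ is independent of the mixing rounds and has law
$$p(u)\propto\pi(u)\Pr[s_0\mid x_0=\mathbf W+\mathrm{clip}(u)]. \tag{4}$$

*Accuracy.* Fix $a\in[0,Z]^m$. As a reference, run $\mathcal A$ on the rounds
$$x_0,\ x_1,\ \dots,\ x_N,\ a-(x_0+\dots+x_N).$$
This stream is $B$-bounded, ends at $a$, and is independent of the coins of $\mathcal A$. Its output is correct with probability at least $1-\delta$.

The seed of $\mathcal A$, $\tau$ and $u$ have the same joint law in this run as in Algorithm 1, so we condition on them. Except with probability $2\eta$, Lemma 1 holds and $\|u\|_\infty\le W_0-Z$. Assume both, and put $b^*=a-u$. The last round of the reference run is then $b^*-\mathbf W-X$ with $X\sim F$.

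The sketch ends with $c=Lb^*$. The event $Lb=c$ has probability at least $\pi(b^*)$ under $\pi$, and $\|b^*\|_\infty\le W_0$. By (1), the decoder therefore draws $b\in[-W,W]^m$ except with probability $\eta$. For every such $b$, the difference $b-b^*$ lies in $[-2W,2W]^m$ and in the kernel of $L$. By Lemma 1(a), the decoder's round $b-\mathbf W-X$ is within $4\eta$ of the reference round in total variation. Both rounds are fed to the same memory $s_N$. The failure probability is thus at most $\delta+7\eta$.

*Privacy of the memory.* Fix any seed of the sketch. By (4) and the privacy of $s_0$,
$$p(u+v)\le e^{\varepsilon+2\eta}p(u)\quad\text{for all protected }v.$$
In particular, $p$ is positive everywhere. The memory at time $t$ is $L(a^{(t)}-u)$. Replacing $a^{(t)}$ by $a^{(t)}+v_1$ changes its law by a factor of at most $e^{\varepsilon+2\eta}$.

*Privacy of the output.* Condition also on the memory at time $t$. The final counters for the two neighboring streams are then fixed vectors $c$ and $c+Lv_2$. The map $b\mapsto b+v_2$ is a bijection between their fibers under $L$. It changes the conditional probability of $b$ by a factor of at most $e^{4\eta}$.

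It remains to fix $b$ and $X$, and compare the outputs of $\mathcal A$ from $s_N$ on the rounds
$$\mathrm{clip}(b)-\mathbf W-X\qquad\text{and}\qquad\mathrm{clip}(b+v_2)-\mathbf W-X .$$
To use the privacy of $\mathcal A$, we need a prefix after which both rounds are legal. Take the round $2\mathbf W$, followed by rounds $x_j$ in the supports of the $f_j$ that sum to $X$. Since $p(\mathbf W)>0$, this prefix reaches $s_0$, and then $s_N$, with positive probability.

Both completions end in $[0,2W]^m$. So the two streams are $B$-bounded, and they are equal or neighboring. Apply Definition 1 with the intrusion at the end of the prefix, and cancel the common probability of $s_N$. The two output laws are within a factor $e^\varepsilon$.

The memory costs $\varepsilon+2\eta$, and the output given the memory costs $\varepsilon+4\eta$. At the user level we add these. At the event level one of $v_1,v_2$ is zero, and its cost disappears. □

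The seed can be made short by Newman's argument [22]. There are $(Z+1)^m$ inputs, so by Hoeffding's inequality some list of $O(m\log(Z+1)/\eta^2)$ seeds preserves every failure probability to within $\eta$. Privacy holds for each seed separately. The sketch therefore uses $O(S\log(mZ/\eta))$ bits even when the index of its seed is counted.

### 3.4 When Privacy Implies Small Space

We next bound what an algorithm can learn when its memory is unlimited. The proof treats the square root of the noise distribution as a quantum state, a device also used in [1].

**Theorem 3.** *Let $\varepsilon\le1$ and $B=\lceil mZ/\eta\rceil$. Suppose a problem is solved with failure probability $\delta$ by a user-level $\varepsilon$-pan-private algorithm on $B$-bounded streams. Fix $T\subseteq[m]$. On inputs supported in $T$, a quantum algorithm solves the problem with failure probability $\delta+2\eta$, using at most $2\varepsilon^2|T|/\eta^2$ queries to the states $a_i$.*

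*Proof.* Feed the algorithm a uniform round $x\in[0,B-1]^m$, and record its seed and memory. Let $p$ be the posterior law of $-x$ in $\mathbb Z_B^m$. Changing one coordinate changes $p$ by a factor of at most $e^\varepsilon$.

One sample from $p+a$ suffices to solve the problem. Lift the sample to $[-B+1,0]^m$ and feed it as a second round. If all $x_i\ge Z$, the lift equals $a-x$. So the failure probability is at most $\delta+\eta$.

Let $\psi=\sqrt p$, a unit vector. For all $i$ and $d$,
$$\|\psi-\psi(\cdot-de_i)\|_2^2\le(e^{\varepsilon/2}-1)^2\le\varepsilon^2/2 .$$
Draw a frequency $\gamma$ with probability proportional to $|\hat\psi(\gamma)|^2$. By Parseval's identity, the left side is $\mathbb E|1-\mathrm e(d\gamma_i)|^2$. Its average over $d\in\mathbb Z_B$ is $2\Pr[\gamma_i\ne0]$. Hence $\Pr[\gamma_i\ne0]\le\varepsilon^2/4$.

Let $\ell=\varepsilon^2|T|/\eta^2$. Project $\psi$ onto the frequencies with at most $\ell$ nonzero coordinates in $T$, and normalize to obtain $\psi'$. By Markov's inequality, the projection removes squared norm at most $\eta^2/4$. So $\psi$ and $\psi'$ have trace distance at most $\eta/2$.

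Shifting by $a$ multiplies the amplitude at frequency $\gamma$ by $\mathrm e(\gamma\cdot a)$. On the support of $\hat\psi'$, this phase depends on at most $\ell$ of the states. It can be applied by querying them and then uncomputing. We prepare $\psi'$, shift it in this way, and measure in the standard basis. The result is within $\eta/2$ of $p+a$. □

Write $D$ for the number of nonzero states.

**Corollary 1.** *Let $f:[0,Z]^m\to\mathbb R$ be invariant under permutations of the IDs, with $f(0)=0$. Suppose changing one state changes $f$ by at most 1. Let $0<\alpha<1/2$ and $E\ge1$. Suppose that for every $\varepsilon\le1$, a user-level $\varepsilon$-pan-private algorithm on $24mZ$-bounded streams outputs $f(a)\pm(\alpha D+E/\varepsilon^2)$ with probability $3/4$. Then a non-private algorithm on $Z$-bounded streams outputs $f(a)\pm4\alpha D$ with probability $2/3$, in space $\mathrm{poly}(E/\alpha,\log(mZ))$.*

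*Proof.* Let $\kappa=E/\alpha$. First consider inputs with support exactly $[n]$, where $n\ge\kappa$. Take $\varepsilon^2=\kappa/n$. Theorem 3 with $\eta=1/24$ estimates $f$ within $2\alpha n$, with probability $2/3$, using $O(\kappa)$ quantum queries.

For each multiple $\theta$ of $\alpha n$ between $-n$ and $n$, consider the task of distinguishing $f<\theta-2\alpha n$ from $f>\theta+2\alpha n$. By Fact 2, it takes $O(\kappa^3)$ classical queries. Amplify these tests, and return the largest $\theta$ that $f$ is declared to exceed, or $-n$ if there is none. With probability $0.9$, this estimates $f$ within $3\alpha n$. The number of queries is at most some $k=\mathrm{poly}(\kappa)$ that does not depend on $n$, and we take $k\ge\kappa$.

By symmetry, we may permute the input at random first. The estimator then needs only $n$ and a uniform sample of the nonzero states, drawn without replacement.

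On the stream, keep three standard linear sketches:

- an estimate $n$ with $(1-\alpha)D\le n\le D$ [18];
- an exact recovery sketch for vectors with at most $4k$ nonzero entries;
- $O(k)$ independent $\ell_0$-samplers, each of which returns a uniform nonzero coordinate and its value [16].

They fit in the stated space, with total failure probability at most $0.1$. If $n\le2k$, recover $a$ exactly. Otherwise, with probability $0.9$, the samplers supply $k$ distinct IDs. These are distributed as a sample from a uniformly random $n$-element subset of the support. Zeroing the states outside that subset changes $f$ by at most $\alpha D$. So the estimator for size $n$ has error at most $4\alpha D$. □

The dependence on $1/\varepsilon^2$ in the hypothesis is the one attained by the modular sketch of [23]. It cannot be improved in general: when $|T|<\eta^2/(2\varepsilon^2)$, Theorem 3 solves the problem with no queries at all.

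## 4. LOWER BOUNDS

Both bounds in this section use only the privacy of the memory after the first round.

**A Lower Bound for Every Problem.** The usual reduction turns $S$ bits of memory into $S$ bits of communication. For a pan-private algorithm, an $\varepsilon^2$ fraction of those bits suffices.

**Theorem 4.** *There is $B\le\mathrm{poly}$ with the following property. Suppose that on $B$-bounded streams, a user-level $\varepsilon$-pan-private algorithm with space $S$ solves a problem with failure probability $\delta$. Then*
$$R_{\delta+\eta}=O\big((\varepsilon^2S+1)/\eta\big).$$

*Proof.* Apply Lemma 1 with $r=Z$. Put $V=m(NM+2Z)$ and $B=V+NM$. Feed the algorithm a uniform round $x\in[0,V-1]^m$, followed by the mixing rounds, with sum $X$. A last round $a-x-X$ would give a correct output with probability at least $1-\delta$. We simulate this run for $a=y+y'$, where Alice holds $y$ and Bob holds $y'$.

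The public coins provide the seed and $\tau$. If Lemma 1 fails, the players give up. Otherwise let $J$ be the set from part (b). The public coins also provide $x_{-J}$, drawn from its posterior, and an independent sample $\xi\sim F_{-J}$.

Alice draws $X\sim F$ conditioned on $X_{-J}=\xi+y_{-J}$, and gives up if this event has probability zero. By Lemma 1(b), the law of her $X$ is within $4\eta$ of $F$. Let $p$ be the law of $x_J$ given the seed, $\tau$ and $x_{-J}$. Her aim is to give Bob
$$w=x+X-y,\qquad\text{with }x_J\sim p\text{ independent of }X .$$
Bob can then resume from $s_N$ on the round $y'-w=a-x-X$. He already knows $w_{-J}=x_{-J}+\xi$, so only $w_J$ must be conveyed.

We claim that
$$\mathrm{KL}(p\,\|\,\text{uniform on }[0,V-1]^J)\le\varepsilon^2|J|/8. \tag{5}$$
As in (4), $p(x_J)$ is proportional to $\Pr[s_0\mid x]$. So changing one coordinate changes $p$ by a factor of at most $e^\varepsilon$. This property survives conditioning and taking marginals. Let $h$ be the density of one coordinate given the earlier ones, relative to the uniform distribution. Then $\ln h$ ranges over an interval of length at most $\varepsilon$. Taking expectations under this conditional law, Hoeffding's lemma gives
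$$1=\mathbb E\,e^{-\ln h}\le\exp(-\mathbb E\ln h+\varepsilon^2/8).$$
Each coordinate thus contributes at most $\varepsilon^2/8$, and the chain rule gives (5).

Given $X$ and $y$, the law $\mu$ of $w_J$ is a translate of $p$. It is supported in the box $[-Z,V-1+NM+Z]^J$, whose side is $V(1+1/m)$. If $\nu$ is uniform on this box, then
$$\mathrm{KL}(\mu\|\nu)\le\varepsilon^2|J|/8+|J|\ln(1+1/m)=O(\varepsilon^2S+1).$$
Both players know $\nu$. By Fact 1, Alice conveys a sample of $\mu$ with $O(\varepsilon^2S+1)$ bits in expectation. She gives up if the message is longer than $1/\eta$ times this bound, which happens with probability at most $\eta$. The total failure probability is at most $\delta+6\eta$. □

Taking $\delta=1/4$ and $\eta=1/12$ gives $S=\Omega(R_{1/3}/\varepsilon^2)$ whenever $R_{1/3}$ exceeds an absolute constant.

The factor $1/\varepsilon^2$ is tight. Let $Z=2$, and consider estimating the number of odd states within $\alpha m$. Assume $\varepsilon\le1$ and that $\alpha\varepsilon\sqrt m$ is at least a large constant. The Gap-Hamming lower bound [6], with each coordinate repeated, gives $R_{1/3}=\Omega(1/\alpha^2)$. For the upper bound, follow [11, 23] and keep one bit for each of $O(1/(\alpha^2\varepsilon^2))$ publicly sampled users. Start each bit at 1 with probability $1/(1+e^{\varepsilon/2})$, and flip it on odd increments. At the end, add Laplace noise [10] of scale $2/\varepsilon$ to the sum of the bits, remove the bias and rescale.

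**An Exponential Gap at Constant Privacy.** Particular problems can cost far more than Theorem 4 requires. For large $m$, choose a prime $q$ between $m/(2\cdot10^5)$ and $m/10^5$. Let $g$ be the Legendre symbol modulo $q$, and let $Z=2q$.

**Theorem 5.** *Consider estimating $\sum_ig(a_i)$ within $m/10$, with probability $3/4$, on $Z$-bounded streams. Space $O(\log m)$ suffices if only the output must be 1-differentially private at the user level. Under user-level 1-pan-privacy, space $O(m\log m)$ suffices and space $\Omega(m)$ is necessary, even without deletions.*

*Proof.* For the first statement, keep the states modulo $q$ of a large constant number of random users. Add Laplace noise of scale 2 to the sum of their $g$-values, and rescale.

*The pan-private algorithm.* Draw public uniform multipliers $t_i\in\mathbb Z_q$. Maintain $c_i=t_ia_i+n_i\bmod q$, where independently
$$\Pr[n_i=z]=\frac{1+\cos(2\pi z/q)/5}{q}.$$
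These probabilities differ by a factor of at most $3/2<e^{1/2}$, and $\mathbb E\,\mathrm e(n_i/q)=1/10$. The Gauss sums $G(t)=\sum_bg(b)\mathrm e(-tb/q)$ satisfy $|G(t)|\le\sqrt q$ and $\mathbb E_t\,G(t)\mathrm e(tb/q)=g(b)$. Hence
$$\sum_i10\,\mathrm{Re}\big(G(t_i)\mathrm e(c_i/q)\big)$$
is an unbiased estimate with variance at most $100qm$. One counter changes it by at most $20\sqrt q$. Fresh Laplace noise of scale $40\sqrt q$ makes the output $\frac12$-private given any earlier memory. The algorithm is therefore 1-pan-private, and Chebyshev's inequality gives the accuracy.

*The lower bound.* Feed a uniform round $x\in[0,q-1]^m$, and let $s$ consist of the seed and the memory. Then feed $y=b-x\bmod q$, represented in $[0,q-1]^m$. The final states are congruent to $b$.

Compare two cases. In the first, the $b_i$ are independent and uniform, so $y$ is uniform and independent of $s$. In the second, the $b_i$ are independent with law $P(z)=(1+g(z))/q$. The statistic concentrates near 0 in the first case and near $m$ in the second. So the two laws of $(s,y)$ have total variation distance at least $0.4$. By Pinsker's inequality, in the second case
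$$\mathbb E_s\,\mathrm{KL}(y\mid s\ \|\ \text{uniform})\ge0.32. \tag{6}$$

Let $p_i$ be the law of $x_i$ given $s$ and $x_{<i}$, and let $\nu$ be uniform on $\mathbb Z_q$. By privacy, $p_i/\nu\le e$. Since $z\ln z-z+1\ge(z-1)^2/(2e)$ for $0\le z\le e$, we have $\chi^2(p_i\|\nu)\le2e\,\mathrm{KL}(p_i\|\nu)$.

Let $p_i'$ be the law of $y_i=b_i-x_i$ given $s$, $x_{<i}$ and $b_{<i}$. Every nontrivial Fourier coefficient of $P$ has modulus $q^{-1/2}$. By Parseval's identity,
$$\mathrm{KL}(p_i'\|\nu)\le\chi^2(p_i'\|\nu)=\frac{\chi^2(p_i\|\nu)}q\le\frac{2e}q\,\mathrm{KL}(p_i\|\nu).$$
The vector $y_{<i}$ is determined by $x_{<i}$ and $b_{<i}$. By the chain rule and convexity, the left side of (6) is therefore at most
$$\frac{2e}q\sum_i\mathbb E\,\mathrm{KL}(p_i\|\nu)=\frac{2e}q\,I(x;s)\le\frac{2eS\ln2}q .$$
Thus $S\ge q/12=\Omega(m)$. □

## 5. DISCUSSION

On fully dynamic data, designing a pan-private algorithm amounts to choosing a linear map, a noise distribution and a decoder. The hash functions can be public, and the memory need not depend on anything but the initial noise and the current state vector. The noise may have to be correlated across counters. The reduction preserves space but does not control running time or the size of the decoder's description.

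**Other Data Models.** Theorems 1–4 assume that intermediate states may exceed the final bound by a polynomial factor. This is mild for algorithms whose guarantees depend polylogarithmically on the bound. Even without privacy, algorithms for tightly bounded streams can be much smaller than linear sketches [17]. We do not obtain a normal form for such streams, or for streams without deletions.

**Other Security Models.** We treated pure privacy with one intrusion. We do not know whether the factor 2 at the user level in Theorem 1 is necessary. Theorem 2 removes it when space is unrestricted. Normal forms for several intrusions, or for computationally bounded intruders, remain open.

**Other Lower Bound Techniques.** Theorem 3 makes quantum query lower bounds applicable to pan-privacy, and Theorem 4 strengthens one-way communication lower bounds. One may hope for a single classical statement behind both: that a user-level $\varepsilon$-pan-private algorithm with space $S$ for a decision problem yields a non-private *streaming* algorithm with space $\tilde O(\varepsilon^2S+1)$. We have proved this only with a one-way protocol in place of the streaming algorithm.

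## APPENDIX

## A. PROOF OF CLAIM 1

Define a continuous function $z$ of period 1 by
$$z(t)=\begin{cases}t&|t|\le\beta,\\ \operatorname{sgn}(t)(2\beta-|t|)&\beta\le|t|\le2\beta,\\ 0&2\beta\le|t|\le1/2.\end{cases}$$
Let $\phi(t)=1-\mathrm e(z(t))$, with Fourier coefficients $c_j$ for $j\in\mathbb Z$. We have $|\phi'|=2\pi$ on a set of measure $4\beta$, and $\phi'=0$ almost everywhere else. Parseval's identity gives $\sum_jj^2|c_j|^2=4\beta$. Also $|c_0|\le8\pi\beta^2$. By the Cauchy–Schwarz inequality and $\beta\le1/20$,
$$\sum_j|c_j|\le8\pi\beta^2+\sqrt{4\beta\cdot\pi^2/3}\le4\sqrt\beta .$$
In particular, $\phi(t)=\sum_jc_j\mathrm e(jt)$ everywhere.

Write $H_j$ for the distribution $H+jv$, and consider the function
$$\Lambda=H_0-H_1-\sum_jc_jH_j$$
on $\mathbb Z_Q^n$. Its Fourier transform is
$$\hat\Lambda(\gamma)=\hat H(\gamma)\big(1-\mathrm e(\gamma\cdot v)-\phi(\gamma\cdot v)\big).$$
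This vanishes when $\|\gamma\cdot v\|\le\beta$, and has modulus at most $4\zeta$ otherwise. By Parseval's identity $\|\Lambda\|_2\le4\zeta$, and so $\|\Lambda\|_1\le4Q^{n/2}\zeta$. Each $H_j$ has $\ell_1$ norm 1. Therefore
$$2\,\mathrm{TV}(H,H+v)=\|H_0-H_1\|_1\le4\sqrt\beta+4Q^{n/2}\zeta .\qquad\square$$
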